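# Critical Mass and the Cost of Transparency in Dynamic Network Formation

Claude

*Autonomous unpublished manuscript*

## Abstract

How patient must agents be to form an efficient network when they do not know one another's types? Does it help them to see the whole formation history? Song and van der Schaar prove weak convergence under an *admissibility* condition, which allows excluded agents to be rewarded for revealing their types. We show that this condition also yields strong convergence, with a horizon $1/(1-\gamma)$ polynomial in the population $N$ and the inverse payoff margin.

Without admissibility, no such bound holds. We study two-type environments in which one type loses from every link and the other gains only in groups of at least $k$. Agents cannot send messages, and the prior and the payoff margin are fixed. If the formation history is public, efficiency at every type profile requires a horizon of $\exp(\Theta(k^2/N))$, up to polynomial factors, and such a horizon suffices. The exponent is determined exactly when $k-1$ divides $N$. If $k$ is large and $k/N$ stays a fixed distance below the frequency of the gaining type, a less informative public signal makes a polynomial horizon sufficient again.

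## 1 Introduction

Many networks are worth joining only when they are large. Their first links lose money, and agents form them in the expectation that others will follow. When nobody knows who else could gain, the first links must also find the potential members. Each failed attempt then lowers the expectation on which the next attempt depends.

Song and van der Schaar [12] study a dynamic formation game with foresighted agents and a public signal. Under complete information, they show that any network giving everyone a positive payoff can be reached after every history. This is *strong convergence*. It holds for every sufficiently informative signal, including complete monitoring of the formation history.

Their result for private types (Theorem 3 and Corollary 3 of [12]) is more limited. It gives convergence only on the equilibrium path, it does not quantify patience, and it assumes admissibility. We examine how far it can be improved.

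Theorem 1 removes the first two limitations. Under admissibility and complete monitoring, convergence can be made strong, with a horizon polynomial in $N$ and the inverse payoff margin.

Theorem 2, our main result, is a lower bound on the price of dropping admissibility. It concerns *critical-mass environments*, in which type $\beta$ loses from every link and type $\alpha$ needs a group of at least $k$. Each agent is of type $\alpha$ with probability $p$. Fix $p$ and the payoff margin. Under complete monitoring, any Nash equilibrium that is efficient at every type profile requires a horizon of at least

$$\left(1+\frac{(1-p)(k-1)}{pN}\right)^{k-1},$$

up to a polynomial factor. Theorem 3 constructs an equilibrium that matches this bound up to a polynomial factor when $k-1$ divides $N$. In general it matches the exponent up to a constant. Hence a polynomial horizon suffices exactly when $k=O(\sqrt{N\log N})$.

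Theorem 4 shows that complete monitoring can itself be the obstacle. If $k$ is large and $k\le\kappa N$ for a fixed $\kappa<p$, a signal that withholds the outcomes of the search achieves efficiency at every profile with a polynomial horizon.

For instance, take the club of Section 3.4 with $p=3/4$, $N$ large and even, and $k=N/2+1$. The club is then feasible with probability exponentially close to one.

| Types | Monitoring | Horizon for efficiency at every profile |
|---|---|---|
| Known | Complete | $3N^4$ suffices |
| Private | Complete | $(7/6)^{N/2}$ is necessary and sufficient, up to polynomial factors |
| Private | Signal of Theorem 4 | $36N^5$ suffices |

The lower bound uses the efficiency standard of [12], which covers every type profile, however unlikely. It does not apply to efficiency with merely high probability. It also uses two features of their game: agents cannot exchange messages, and rejected proposals are not public.

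Section 2 reviews related work and Section 3 presents the model. Section 4 treats admissible environments. Section 5 proves the lower bound, and Section 6 constructs equilibria without admissibility. Section 7 concludes.

## 2 Literature Review

Jackson and Wolinsky [8] identified the conflict between efficient networks and individual linking incentives. Watts [16] introduced the random meeting process used here, and Dutta, Ghosal and Ray [4] studied it with farsighted agents. Song and van der Schaar added private types, first for myopic agents [13] and then for foresighted agents [12]. Our Theorem 1 adapts their sequence of experimentation, reward and exploitation, replacing permanent exclusion by a restart. They suggest that private types typically call for more patience. We know of no earlier bound on the size of this effect in their game.

The closest work outside network formation is by Smorodinsky and Tennenholtz [11]. A center must compute a function of costly private inputs at every profile, so incentives must survive the worst sequence of replies. They also observe that concealing earlier replies can make the task feasible. Concealment plays a related role in Gershkov and Szentes [6] and, for repeated games, in Abreu, Milgrom and Pearce [1] and Sugaya and Wolitzky [14]. Battaglini and Palfrey [2] show that dynamic collective action with private costs can halt inefficiently.

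Thus the ideas that bad news discourages participation, and that withholding it can help, are established. Our contribution is quantitative. In our game a test needs two consenting agents, and its failure does not show the public who refused. Agents can exploit this ambiguity, and can add to it by randomizing over an infinite horizon. We determine how much it can achieve.

The answer comes from extremal graph theory. The construction uses Turán's partition [15], as in the folklore puzzle of finding two working batteries by testing pairs. The lower bound uses the clique inequalities of Moon and Moser [10]; see also Fisher and Ryan [5]. Lemma 2 is a measure-theoretic form of that classical argument. Beliefs before the first link form a hard-core model, a subject surveyed by Davies and Kang [3].

## 3 Model

### 3.1 Dynamic Network Formation Game

We use the game of [12]. The agents are $I=\{1,\dots,N\}$, where $N\ge3$. A network is a set of unordered pairs of agents, called links. An agent without links is a *singleton*. Put

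$$M=\binom N2,\qquad D=N^4.$$

The initial network $g(0)$ is empty. In period $t\ge1$, a pair $\phi(t)$ is selected uniformly and independently, and its members learn that they have met. The *available* links are $g(t-1)\cup\{\phi(t)\}$. Agents simultaneously choose $0$ or $1$ on each of their available links. The network $g(t)$ consists of the links on which both ends choose $1$.

Types are drawn independently from a full-support distribution on a finite set. At type profile $\theta$, agent $i$ receives

$$\sum_{t\ge1}\gamma^{t-1}u_i(\theta,g(t)),\qquad 0<\gamma<1.$$

Singletons receive zero, and we normalize $|u_i|\le1$. We call $1/(1-\gamma)$ the *horizon*.

An agent observes her own type, meetings, actions and links. She learns the type of anyone with whom she links. After period $t$, everyone also observes a signal $y(\sigma(t))$, where $\sigma(t)=(\phi(s),g(s))_{s\le t}$ is the *formation history*. The deterministic function $y$ is the *monitoring structure*. Monitoring is *complete* if $y$ is the identity.

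### 3.2 Equilibrium and Convergence

Our constructions are sequential equilibria [9]: play is optimal at every information set, under beliefs that are pointwise limits of those induced by completely mixed strategies. Our lower bound covers all Bayesian Nash equilibria, including mixed and non-Markov ones.

At a given type profile, the process *converges weakly* to $g$ if, almost surely, $g(t)=g$ for all large $t$. It *converges strongly* if this holds after every finite history.

We will often use the following estimate.

**Lemma 1.** *Inserting $Z$ periods into a payoff stream changes its discounted value by at most $2Z$, provided all payoffs lie in $[-1,1]$.*

**Proof.** Insert a payoff $x$ after $s$ periods, ahead of a tail of value $V$. The change is $\gamma^s(x-(1-\gamma)V)$, which has absolute value at most $2$. Repeat. ∎

Agents *build* $g$ by choosing $1$ on exactly the available links that belong to $g$. This takes at most $M^2+1\le D$ periods in expectation, whatever the current network and pair. A *departure* occurs in period $t$ if $g(t)\ne g\cap(g(t-1)\cup\{\phi(t)\})$.

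Suppose that every non-singleton of $g$ knows that it pays her at least $\varepsilon$, and that everyone chooses $0$ forever after a departure. For a non-singleton, conforming yields at least $\varepsilon/(1-\gamma)-2D$ by Lemma 1, and causing a departure yields at most $1$. A singleton cannot affect the network. Building is therefore sequentially rational whenever

$$1-\gamma\le \frac{\varepsilon}{3D}.\tag{1}$$

This gives the first row of the table in Section 1.

### 3.3 Payoff Structure

The first definition is from [12].

**Definition 1 (Admissibility).** A map $r$ from type profiles to networks is *admissible with margin* $\varepsilon\in(0,1]$ if, for every $\theta$:

1. Each non-singleton of $r(\theta)$ receives at least $\varepsilon$ in $r(\theta)$.
2. There is a network $r'(\theta)$ in which each singleton of $r(\theta)$ receives at least $\varepsilon$ and cannot gain by severing any set of her links.

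There are finitely many profiles, so every admissible map of [12] has a positive margin.

**Definition 2 (Critical mass).** Let the types be $\alpha$ and $\beta$, with $\Pr(\alpha)=p\in(0,1)$. Write $S$ for the set of type $\alpha$ agents. The environment has *critical mass* $k\in\{3,\dots,N\}$ and *margin* $\varepsilon\in(0,1]$ if:

- **(A1)** A type $\beta$ agent has a negative payoff whenever she has a link.
- **(A2)** If $|S|<k$, every nonempty network on $S$ has total payoff at most $-\varepsilon$.
- **(A3)** For each $F\subseteq I$ with $|F|\ge k$, there is a network $g_F$ whose non-singletons are exactly $F$. Whenever $F\subseteq S$, it gives each $i\in F$ a payoff $v_i(F)\ge\varepsilon$. This payoff is nondecreasing in $F$.
- **(A4)** The network $g_S$, taken to be empty if $|S|<k$, maximizes total one-period payoff.

An equilibrium is *efficient* if, at every type profile, it converges weakly to a network that maximizes total one-period payoff.

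No map is admissible in such an environment, because type $\beta$ never receives a positive payoff.

### 3.4 Example: A Club

A linked agent receives $1$ if her component has at least $k$ members, all of type $\alpha$. Every other linked agent receives $-1$. This environment has critical mass $k$ and margin $1$. Any connected network on $F$ can serve as $g_F$.

## 4 Strong Convergence under Admissibility

### 4.1 Construction of Equilibrium Strategies

Let $r$ be admissible with margin $\varepsilon$. Put $J=\lceil8D/\varepsilon\rceil$, and choose $K$ with $\gamma^K\le1-\gamma$. Play passes through three phases.

1. *Experimentation.* Agents build the complete network. The phase ends when it has formed, at which point everyone knows $\theta$.
2. *Reward.* Agents keep exactly the links of $r'(\theta)$ for $J$ periods.
3. *Exploitation.* Agents build and maintain $r(\theta)$.

A departure from the current target starts a *pause*, in which everyone chooses $0$ for $K$ periods regardless of events. If the departure occurred during experimentation, that phase restarts after the pause. Otherwise play proceeds to exploitation.

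Under complete monitoring these strategies are feasible, since they depend on $\theta$ only after everyone has learned it.

### 4.2 The Strong Convergence Theorem

**Theorem 1.** *Suppose that monitoring is complete, $r$ is admissible with margin $\varepsilon$, and*

$$1-\gamma\le\frac{\varepsilon^2}{24N^4}.$$

*Then these strategies form a sequential equilibrium that converges strongly to $r(\theta)$ at every $\theta$.*

**Proof.** We show that no one-step deviation is profitable even for an agent who knows $\theta$ and the selected pair. This gives sequential rationality under any beliefs.

A deviation that leaves the network unchanged has no effect. This covers every deviation during a pause. Any other deviation causes a departure and yields at most $1+\gamma^K/(1-\gamma)\le2$.

Consider a non-singleton of $r(\theta)$. From any point outside a pause, the expected time until $r(\theta)$ is permanently in place is at most $2D+J$. Since $J\le9D/\varepsilon$, Lemma 1 shows that conforming yields at least

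$$\frac{\varepsilon}{1-\gamma}-2(2D+J)\ge\frac{2D}{\varepsilon}\ge2.$$

Now consider a singleton $i$ of $r(\theta)$. We have $\gamma^J\ge1-J(1-\gamma)\ge1/2$. During experimentation, conforming therefore yields at least $\varepsilon J/2-2D\ge2$. During the reward phase, she can only remove her own links from $r'(\theta)$. This gives her at most $u_i(\theta,r'(\theta))$ now and zero afterwards, which is no better than conforming. During exploitation she cannot affect the network.

After any history, the remaining pause, experimentation and reward end in finite time almost surely. The network $r(\theta)$ is then built and persists. ∎

Agents never need to agree on their beliefs in this equilibrium, because admissibility makes experimentation worthwhile at each profile separately. In a critical-mass environment, it is worthwhile only while success remains sufficiently likely.

## 5 A Lower Bound on Patience with Complete Monitoring

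We consider a requirement that can be weaker than efficiency. Fix $\ell$ with $k\le\ell\le N$, and demand success only when at least $\ell$ agents are of type $\alpha$. Define

$$n=\ell-1,\qquad m=\frac Nn,\qquad \rho(x)=\frac{xp}{xp+1-p},$$

$$B(x)=\Pr\big[\operatorname{Bin}(n,\rho(x))\ge k-1\big].$$

For integer $x$, $\rho(x)$ is the probability that a group of $x$ agents contains a type $\alpha$ agent, given that it contains at most one. When $\ell=k$, we have $B(x)=\rho(x)^{k-1}$.

### 5.1 Counting Cliques

Consider a measurable, undirected, loopless graph on a finite measure space. Let $z_s$ be $1/s!$ times the product measure of the ordered $s$-tuples that form cliques. Set $z_0=1$.

**Lemma 2.** *Fix $W,\zeta>0$. There is $\eta>0$ with the following property. If the space has measure at most $W$, no clique has more than $N$ points, and $z_{n+1}\le\eta$, then*

$$\frac{\sum_{s\ge k-2}z_s}{\sum_{s\ge0}z_s}\le\Pr\left[\operatorname{Bin}\Big(n,\frac W{W+n}\Big)\ge k-2\right]+\zeta.\tag{2}$$

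**Proof.** For $s\ge1$, we claim that

$$sz_s\le Wz_{s-1},\qquad s^2z_s^2\le z_{s-1}\big(Wz_s+(s^2-1)z_{s+1}\big).\tag{3}$$

The first inequality is immediate. The second is the Moon–Moser inequality, which we prove for completeness.

Put $c_s=s!\,z_s$. Let $d(Q)$ be the measure of the common neighbors of a clique $Q$. If $Q$ has $s$ points, then

$$\sum_{x\in Q}d(Q\setminus\{x\})\le W+(s-1)d(Q).$$

Indeed, a common neighbor of $Q$ is counted $s$ times on the left, and any other point at most once. Integrating over ordered $s$-cliques gives

$$s\int d(Q')^2\,dQ'\le Wc_s+(s-1)c_{s+1},$$

where $Q'$ ranges over ordered $(s-1)$-cliques. Since $\int d(Q')\,dQ'=c_s$, Cauchy–Schwarz gives $c_s^2\le c_{s-1}\int d(Q')^2\,dQ'$. Together these prove (3).

The nonnegative sequences satisfying (3), with $z_0=1$ and $z_s=0$ for $s>N$, form a compact set. The left side of (2) is continuous on this set. It therefore suffices to prove (2), without $\zeta$, for such sequences with $z_{n+1}=0$.

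In that case $z_s=0$ for all $s>n$. We show by downward induction that

$$sz_s\le\frac Wn(n-s+1)z_{s-1}\qquad(1\le s\le n+1).\tag{4}$$

This holds at $s=n+1$. If it holds at $s+1$, then (3) gives

$$s^2z_s^2\le z_{s-1}z_s\frac Wn\big(n+(s-1)(n-s)\big)=z_{s-1}z_s\frac Wn\,s(n-s+1),$$

which implies (4) at $s$.

The weights $w_s=\binom ns(W/n)^s$ satisfy (4) with equality. Thus $z_s/w_s$ is nonincreasing on $\{0,\dots,n\}$. The distribution proportional to $z$ is consequently stochastically dominated by the one proportional to $w$, which is the binomial distribution in (2). ∎

### 5.2 The Lower Bound

**Theorem 2.** *Consider a critical-mass environment with complete monitoring. Suppose that, in some Bayesian Nash equilibrium, a link forms almost surely at every profile with $|S|=\ell$. Then*

$$1-\gamma\le\frac{2N^2}{\varepsilon p}\,B(m).$$

*In particular, every efficient equilibrium satisfies this bound with $\ell=k$.*

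The proof considers the last attempts to form a first link. By then, the earlier failures have nearly excluded the presence of $\ell$ type $\alpha$ agents. Lemma 2 limits the probability that even $k$ are present.

**Proof.** *Step 1: Play before the first link.* A type $\beta$ agent can secure zero by always choosing $0$. By (A1), she almost surely never links in equilibrium.

Represent agent $i$'s private randomization by an independent uniform variable $\xi_i\in[0,1]$. Fix the meeting sequence $\phi$. Let $X=I\times[0,1]$, with measure $\nu$ equal to $p/(1-p)$ times the product of counting and Lebesgue measure. Its total mass is $W=Np/(1-p)$, so $W/(W+n)=\rho(m)$.

For $x=(i,\xi)$, follow agent $i$, with type $\alpha$ and random input $\xi$, along the history in which no link ever forms. Let $A_x$ be the set of periods in which she is selected and chooses $1$. Whether $t\in A_x$ depends only on $x$ and $\phi(1),\dots,\phi(t)$.

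For points $x,x'$ belonging to different agents, put $\tau(x,x')=\min(A_x\cap A_{x'})$, with $\min\varnothing=\infty$. For points belonging to the same agent, put $\tau(x,x')=0$. For $t\ge1$, let $G_t$ be the graph on $X$ that joins $x$ and $x'$ when $\tau(x,x')\ge t$. It has no loops and no clique with more than $N$ points. Write $z_s(U,t)$ for its clique weights on a subset $U$.

Let $T$ be the period of the first link. Almost surely, $T$ is the minimum of $\tau$ over pairs of distinct points in $\{(i,\xi_i):i\in S\}$. Hence

$$\Pr(|S|=s,\ T\ge t\mid\phi)=(1-p)^Nz_s(X,t).\tag{5}$$

Only one pair meets in period $t$. So if $T=t$, exactly one pair of these points has $\tau=t$. Let $U_{xx'}$ be the common neighborhood of $x$ and $x'$ in $G_t$. Separating that pair from the other points gives

$$\Pr(|S|=s+2,\ T=t\mid\phi)=\frac{(1-p)^N}{2}\iint_{\tau(x,x')=t}z_s(U_{xx'},t)\,d\nu(x)\,d\nu(x').\tag{6}$$

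*Step 2: A late first link rarely finds a critical mass.* Put $a_t=z_\ell(X,t+1)$ for $t\ge0$. It depends only on the first $t$ meetings. By (5), $a_0$ is a positive constant. By (5) and the hypothesis, $a_t\downarrow0$ almost surely.

Fix $\zeta>0$, and take $\eta<a_0$ as in Lemma 2. Define

$$t_0=\min\{t:a_t\le\eta\}.$$

This time is almost surely finite. Since $a_{t_0-1}>a_{t_0}$, equation (5) gives

$$\Pr(T=t_0)>0.\tag{7}$$

Suppose that $t\ge t_0$ and $\tau(x,x')=t$. The set $U_{xx'}$ contains no point belonging to either agent selected in period $t$. Therefore $G_t$ and $G_{t+1}$ coincide on it, and

$$z_\ell(U_{xx'},t)\le a_t\le\eta.$$

Apply Lemma 2 inside the integral in (6). For every $t\ge t_0$,

$$\Pr(|S|\ge k,\ T=t\mid\phi)\le b\,\Pr(T=t\mid\phi),\tag{8}$$

where $b=\Pr[\operatorname{Bin}(n,\rho(m))\ge k-2]+\zeta$.

*Step 3: Participation.* Consider the following deviation by agent $i$. If no link has formed before $t_0$, she chooses $0$ from $t_0$ onward. In all other circumstances she follows her equilibrium strategy.

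Complete monitoring makes this feasible. If she is selected at $t_0$, she knows the current pair and all earlier ones, so she recognizes $t_0$. If she is not selected and the network is empty, she has no move in that period, and she recognizes $t_0$ before the next one.

The deviation leaves play unchanged on $\{T<t_0\}$ and pays zero on $\{T\ge t_0\}$. Her expected equilibrium payoff on $\{T\ge t_0\}$ is therefore nonnegative. So is the sum of these payoffs over all agents.

Put

$$E=\mathbb E\big[\gamma^{T-1};\ t_0\le T<\infty\big],\qquad E'=\mathbb E\big[\gamma^{T-1};\ t_0\le T<\infty,\ |S|\ge k\big].$$

By (7) and (8), $E>0$ and $E'\le bE$.

If $|S|<k$, all links lie within $S$. By (A2), total payoff is then at most $-\varepsilon$ in period $T$ and at most zero in every other period. If $|S|\ge k$, total payoff is at most $N$ per period. Thus

$$0\le-\varepsilon(E-E')+\frac{NE'}{1-\gamma}\le\left(-\varepsilon+\frac{(N+1)b}{1-\gamma}\right)E.$$

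Letting $\zeta\to0$ yields

$$\varepsilon(1-\gamma)\le(N+1)\Pr[\operatorname{Bin}(n,\rho(m))\ge k-2].$$

Finally, the ratio of the binomial probabilities at $k-2$ and $k-1$ is

$$\frac{k-1}{n-k+2}\cdot\frac{1-p}{mp}\le\frac{(k-1)(1-p)}p.$$

The last tail probability is therefore at most $NB(m)/p$, and the theorem follows. ∎

The proof uses only (A1), (A2) and each agent's option to withdraw. No choice of rewards or punishments can avoid the bound.

Nor does the bound depend on insisting on borderline clubs. Let $p=3/4$, $k=0.45N$ and $\ell=N/2+1$. Then $\rho(m)=6/7$, whereas $(k-1)/n\to0.9$, so $B(m)$ is still exponentially small.

## 6 Network Convergence without Admissibility

Throughout this section, the environment has critical mass $k$ and margin $\varepsilon$.

### 6.1 Search Plans

A *search plan* is a deterministic procedure that poses at most $M+N$ queries. Each query is a pair of agents and is answered yes or no. The plan makes public announcements based on the answers so far. These include each query before it is answered. The plan is *open* if it also announces every answer.

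The *truthful answer at $S$* is yes exactly when both agents belong to $S$. An agent is *found* once she has taken part in a yes. Let $F$ be the set of agents found when the plan stops. The plan then announces acceptance or rejection. By convention, it rejects unless $|F|\ge k$ and all the answers received are truthful at $F$.

Call $S$ *accepted* if the plan accepts when given truthful answers at $S$. We require:

**(P)** If $S$ is accepted, its truthful run finds $F=S$, and every superset of $S$ is accepted.

The plan has *confidence* $h\in(0,1]$ if, under truthful answers, for every query $ij$ and either participant $i$,

$$\Pr\big(S\text{ is accepted}\ \big|\ \text{announcements so far, answers to }i\text{'s earlier queries, and }i,j\in S\big)\ge h\tag{9}$$

whenever the conditioning event has positive probability. We condition on $j\in S$ because a proposal costs nothing unless it is reciprocated.

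### 6.2 Construction of Equilibrium Strategies

Given a plan with confidence $h$, put $L=\lceil8D/(\varepsilon h)\rceil$.

A *trial* of $ij$ proceeds as follows. Agents wait until $ij$ is selected. In that period, $i$ and $j$ may form their link, and the answer is yes if they do. In the next period everyone chooses $0$. Play follows this schedule:

1. *Search.* Each query is answered by a trial.
2. *Verification.* If the plan accepts, $F$ is announced and each pair in $F$ has a trial.
3. *Delay.* Agents wait for $L(N-|F|)$ periods.
4. *Building.* The members of $F$ now know one another's types. If all are of type $\alpha$, they build $g_F$. Otherwise they choose $0$ forever.

Agents choose $0$ on all other occasions. Everyone chooses $0$ forever after a rejection, a failed verification trial, an unscheduled link, or a departure during building.

The public signal reports the announcements and the position in the schedule, including whether play has broken down. It is a function of the formation history. For an open plan we may use complete monitoring instead. Before building or breakdown, this adds only information about meetings, which the strategies ignore.

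The delay makes every member worse off when a potential member is missed. This is what discourages skipping a costly trial.

**Lemma 3.** *Suppose that a plan satisfies (P), has confidence $h$, and*

$$1-\gamma\le\frac{\varepsilon h}{18N^5}.$$

*Under the monitoring just described, there is a sequential equilibrium that converges weakly to $g_S$ if $S$ is accepted, and to the empty network otherwise.*

**Proof.** Building is sequentially rational by (1). Outside trials and building, no unilateral action affects the network. Let agents disregard their own ineffective actions on those occasions.

Waiting times are independent of types and past choices. The trial decisions therefore form a finite game $\Gamma$ with perfect recall, whose payoffs are the expected discounted payoffs from the schedule. A sequential equilibrium of $\Gamma$ extends to the full game. For consistency, use its trembles in trials, and vanishing trembles independent of types and histories elsewhere.

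In *truthful play*, type $\alpha$ chooses $1$ in every trial and type $\beta$ chooses $0$. Prescribe $0$ at all information sets of type $\beta$. Prescribe $1$ at those information sets of type $\alpha$ that truthful play reaches with positive probability.

To complete the strategies, give each prescribed action probability $1-\delta$. At the remaining information sets, take an equilibrium of the agent normal form in which every action must have probability at least $\delta$. Pass to a convergent subsequence of strategies and beliefs as $\delta\to0$. The limit is consistent and has no profitable one-step deviation at an unprescribed information set.

A consistent assessment of a finite game with perfect recall is sequentially rational if it has no profitable one-step deviation [7]. It remains to check the prescriptions. Those for type $\beta$ are optimal by (A1). Those for type $\alpha$ occur with positive probability, so it suffices to show that no pure strategy gives a type $\alpha$ agent $i$ more than truthful play.

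Couple such a strategy with truthful play. The networks, and the other agents' observations, coincide until $i$ first refuses a partner $j\in S$. Whether this first happens at a given trial is determined by her observations in the truthful run and by whether $j\in S$. Condition on these observations and on $j\in S$. During search, (9) shows that $S$ is accepted with probability at least $h$. During verification this probability is one.

Evaluate payoffs from that trial onward. At most $2M+N=N^2$ trials remain. In either run, the expected time spent on trials and on completing the network is at most

$$N^2(M+1)+M^2+1\le D.$$

Delete these periods, and let $\Pi$ and $\Pi'$ be her resulting payoffs in the truthful and deviating runs. By Lemma 1, each deletion changes her expected payoff by at most $2D$. We have

$$\Pi=\begin{cases}\gamma^{L(N-|S|)}\,v_i(S)/(1-\gamma)&\text{if }S\text{ is accepted},\\0&\text{otherwise.}\end{cases}$$

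We claim that $\Pi'\le\gamma^L\Pi$. Suppose that $\Pi'>0$. Then the deviating run accepted and verified some $F\subseteq S$ containing $i$, so the refusal occurred during search. All search answers were truthful at $F$. Hence $F$ is accepted, and so is $S$ by (P). Moreover, $F\ne S$, because the answer to $ij$ was no. The delay is thus at least $L$ periods longer, while $v_i(F)\le v_i(S)$. This proves the claim.

Since $L\le9D/(\varepsilon h)$, we have $(1-\gamma)LN\le1/2$, and so $\gamma^{LN}\ge1/2$. Her conditional expected loss from deviating is at least

$$(1-\gamma^L)\,\mathbb E\Pi-4D\ \ge\ h\varepsilon L\gamma^{LN}-4D\ \ge\ 0.$$

Thus we have a sequential equilibrium. Its path is truthful, which gives the stated convergence. ∎

### 6.3 The Convergence Theorem with Complete Monitoring

We return to the notation $\ell,n,m,B$ of Section 5.

**Theorem 3.** *Consider a critical-mass environment with complete monitoring. If*

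$$1-\gamma\le\frac{\varepsilon}{18N^6}\,B(\lfloor m\rfloor),$$

*there is a sequential equilibrium that converges weakly to $g_S$ whenever $|S|\ge\ell$. At every other profile it converges weakly to $g_S$ or to the empty network. For $\ell=k$, it is efficient.*

**Proof.** Put $\rho=\rho(\lfloor m\rfloor)$, $B=B(\lfloor m\rfloor)$ and $h=B/(n+1)$. Since $n+1\le N$, it suffices by Lemma 3 to construct an open plan that satisfies (P), has confidence $h$, and accepts every $S$ with $|S|\ge\ell$.

*A stopping rule.* For integer $x$, set $V_n(x)=\mathbf 1\{x\ge k\}$. For $0\le t<n$, set

$$V_t(x)=\rho V_{t+1}(x+1)+(1-\rho)V_{t+1}(x)$$

if this expression is at least $h$, and $V_t(x)=0$ otherwise.

Each $V_t$ is nondecreasing, and its positive values are at least $h$. Consider a walk that starts from $x$ at time $t$ and has independent Bernoulli$(\rho)$ increments. Then $V_t(x)$ is the probability that $V$ is positive along the walk at all times $t,\dots,n$. Backward induction gives

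$$V_t(x)\ge\Pr[x+\operatorname{Bin}(n-t,\rho)\ge k]-(n-t)h.$$

If $x\ge t+1$, the probability on the right is at least $B$. Consequently,

$$V_t(x)\ge h\quad\text{whenever }x\ge t+1.\tag{10}$$

*The plan.* Partition the agents into $n$ groups, each of size at least $\lfloor m\rfloor$.

In the first round, query every pair within each group, one group at a time. Call a group *rich* if it produces a yes. Reject if no group is rich. Otherwise, let $e$ be the lowest-numbered agent found. Let $x_0$ be the number of agents found minus the number of rich groups.

In the second round, treat the groups $t=1,\dots,n$ in order:

- Reject if $V_{t-1}(x_{t-1})=0$.
- If group $t$ is not rich, query $e$ with each of its members.
- Put $x_t=x_{t-1}+1$ if some member of group $t$ has been found, and $x_t=x_{t-1}$ otherwise.

At the end, accept if $x_n\ge k$, subject to the convention of Section 6.1.

*Acceptance.* Suppose that group $j$ contains $s_j$ type $\alpha$ agents. Under truthful answers,

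$$x_t=\sum_{j\le t}s_j+\sum_{j>t}\max\{s_j-1,0\}.$$

The set $S$ is accepted exactly when $x_0\ge1$ and $V_t(x_t)>0$ for all $t$. Each $x_t$ is nondecreasing in $S$, and a completed run finds all of $S$. Thus (P) holds. If $|S|\ge n+1$, then $x_t\ge|S|-(n-t)\ge t+1$, so $S$ is accepted by (10).

*Confidence.* Condition on the answers so far and on both queried agents being of type $\alpha$. The groups remain independent. Indeed, each first-round answer concerns one group, and in the second round $e$ is already known to be of type $\alpha$.

Any group not yet treated in the second round contains a type $\alpha$ agent with conditional probability at least $\rho$. If it is known to contain two, the probability is one. If it is known to contain at most one, the probability is $\rho(\text{its size})\ge\rho$. An unqueried group is a mixture of these two cases.

At a first-round query, the conditioning guarantees $x_0\ge1$. By monotonicity and (10), acceptance has probability at least $V_0(1)\ge h$.

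At a second-round query in group $t$, the conditioning guarantees $x_t=x_{t-1}+1$. Acceptance has probability at least

$$V_t(x_{t-1}+1)\ge V_{t-1}(x_{t-1})\ge h.$$

This proves (9). ∎

Whenever $\ell-1$ divides $N$, Theorems 2 and 3 differ only by a factor polynomial in $N$, $1/\varepsilon$ and $1/p$. For efficiency they give the following.

**Corollary 1.** *Fix $p$ and $\varepsilon$. In a critical-mass environment with complete monitoring, let $\Lambda$ be the infimum of the horizons at which an efficient equilibrium exists. There are constants $c,C>0$, depending only on $p$ and $\varepsilon$, such that*

$$N^{-C}e^{ck^2/N}\le\Lambda\le N^Ce^{Ck^2/N}.$$

*Thus $\Lambda$ is polynomially bounded in $N$ if and only if $k=O(\sqrt{N\log N})$. If $k-1$ divides $N$, then*

$$\log\Lambda=(k-1)\log\left(1+\frac{(1-p)(k-1)}{pN}\right)+O(\log N).$$

**Proof.** Take $\ell=k$, so that $-\log B(x)=(k-1)\log\big(1+\frac{1-p}{px}\big)$. For $x\ge1$, this lies between two positive constant multiples of $k/x$. Now use $\lfloor m\rfloor\ge m/2$ and Theorems 2 and 3. ∎

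### 6.4 The Convergence Theorem with Less Informative Monitoring

Under complete monitoring, everyone sees every failure. We now confine each agent's bad news to a small fraction of the population.

The plan must still name partners for type $\alpha$ agents who have not found one. Naming the lowest-numbered agents found could reveal a long run of failures. We therefore choose the names in a way that discloses little else.

**Theorem 4.** *For every $0<\kappa<p<1$ there is $k_0$ with the following property. In every critical-mass environment with prior $p$ and $k_0\le k\le\kappa N$, some monitoring structure supports an efficient sequential equilibrium whenever*

$$1-\gamma\le\frac{\varepsilon}{36N^5}.$$

**Proof.** By Lemma 3, it suffices to construct a plan that satisfies (P), has confidence $1/2$, and accepts exactly the sets of size at least $k$.

Put $q=\min\{p,1-p\}$ and $c=2(p-\kappa)^2$. Choose an integer $C\ge3$ with $3\log(1/q)/C<c$. Take $k_0\ge C^2$ so large that every $N\ge k_0$ satisfies

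$$2^{\lfloor N/C\rfloor}-N-1\ge N^C,\qquad e^{-cN}q^{-3\lceil N/C\rceil}\le\tfrac12.\tag{11}$$

Partition the agents into $C$ blocks whose sizes differ by at most one. A *committee* is a set of $C$ agents from a single block. There are $R\le N^C$ committees. Number them by the residues modulo $R$.

For each block $b$, fix a map $\chi_b$ from its subsets to these residues. By (11), we can choose $\chi_b$ so that every residue is attained by a subset with at least two members.

*The plan.* In the first round, query all pairs within each block in a fixed order, announcing no answers. Let $F_b$ be the set found in block $b$, and put

$$\chi=\sum_b\chi_b(F_b)\pmod R.$$

Announce the first committee in the cyclic order $\chi,\chi+1,\dots$ whose members have all been found. Reject if there is none.

In the second round, for $b=1,\dots,C$, query the $b$-th committee member with every other agent of block $b$. Again use a fixed order and announce no answers. Accept if at least $k$ agents have been found, subject to the convention of Section 6.1.

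*Acceptance.* If $|S|\ge k\ge C^2$, some block contains at least $C$ type $\alpha$ agents. Under truthful answers, a committee is announced and the second round finds all of $S$. So exactly the sets of size at least $k$ are accepted, and (P) holds.

*Confidence.* Let $\mathcal E$ be a conditioning event in (9) for agent $i$, and fix a type profile in $\mathcal E$. We claim that

$$\Pr(\mathcal E)\ge q^{3\lceil N/C\rceil}.$$

In the first round, $\mathcal E$ depends only on the types in her own block, so the claim holds.

In the second round, all her queries from both rounds lie within two blocks, one of which contains the committee. The other is her assigned block if she is a committee member, and her own block if she is not. Fix the types in these blocks as in the chosen profile, and select a further block.

Whatever the types in the remaining blocks, some assignment in this further block makes $\chi$ equal to the number of the announced committee. All members of that committee are found, so it is again the one announced. Her answers and her current partner's type are also unchanged. Thus $\mathcal E$ occurs. We have constrained the types in at most three blocks, which proves the claim.

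Hoeffding's inequality gives $\Pr(|S|<k)\le e^{-cN}$. By (11), $\Pr(|S|<k\mid\mathcal E)\le1/2$, as required. ∎

Fix $p$ and $\varepsilon$, and let $k/N$ converge to a number in $(0,p)$. Then Theorems 2 and 4 apply to the same environments. For large $N$, a horizon of $36N^5/\varepsilon$ supports efficiency at every profile under the coarser signal. Publishing the formation history leaves no efficient Nash equilibrium until the horizon is exponential in $N$.

## 7 Conclusion

Under admissibility and complete monitoring, the incomplete-information theorem of [12] can be strengthened to strong convergence with polynomial patience. In critical-mass environments admissibility fails, but patient agents can still attain efficiency. With complete monitoring the required horizon can be exponential, and a Turán partition attains it up to polynomial factors when the groups can be made equal.

Monitoring also plays a different role here. In the complete-information theorem of [12], any refinement of an adequate signal is adequate. With private types, refining the signal can raise the required horizon exponentially.

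Three questions remain open: (1) whether Theorems 3 and 4 can be strengthened to strong convergence; (2) whether a comparable lower bound holds when every type can sometimes gain from linking; and (3) how the required horizon falls when a small probability of inefficiency is allowed.

## References

[1] D. Abreu, P. Milgrom and D. Pearce. Information and timing in repeated partnerships. *Econometrica* 59 (1991).

[2] M. Battaglini and T. R. Palfrey. Dynamic collective action and the power of large numbers. NBER Working Paper 32473 (2024).

[3] E. Davies and R. J. Kang. The hard-core model in graph theory. arXiv:2501.03379 (2025).

[4] B. Dutta, S. Ghosal and D. Ray. Farsighted network formation. *Journal of Economic Theory* 122 (2005).

[5] D. C. Fisher and J. Ryan. Bounds on the number of complete subgraphs. *Discrete Mathematics* 103 (1992).

[6] A. Gershkov and B. Szentes. Optimal voting schemes with costly information acquisition. *Journal of Economic Theory* 144 (2009).

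[7] E. Hendon, H. J. Jacobsen and B. Sloth. The one-shot-deviation principle for sequential rationality. *Games and Economic Behavior* 12 (1996).

[8] M. O. Jackson and A. Wolinsky. A strategic model of social and economic networks. *Journal of Economic Theory* 71 (1996).

[9] D. M. Kreps and R. Wilson. Sequential equilibria. *Econometrica* 50 (1982).

[10] J. W. Moon and L. Moser. On a problem of Turán. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences* 7 (1962).

[11] R. Smorodinsky and M. Tennenholtz. Sequential information elicitation in multi-agent systems. *Proceedings of UAI* (2004). arXiv:1207.4165.

[12] Y. Song and M. van der Schaar. Dynamic network formation with foresighted agents. arXiv:1509.00126 (2015). Results are cited from this version.

[13] Y. Song and M. van der Schaar. Dynamic network formation with incomplete information. *Economic Theory* 59 (2015).

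[14] T. Sugaya and A. Wolitzky. Maintaining privacy in cartels. *Journal of Political Economy* 126 (2018).

[15] P. Turán. On an extremal problem in graph theory (in Hungarian). *Matematikai és Fizikai Lapok* 48 (1941).

[16] A. Watts. A dynamic model of network formation. *Games and Economic Behavior* 34 (2001).
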